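# A DIRECT PROOF OF THE OPTIMALITY CONDITIONS FOR A GENERALIZED HERON PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Heron problem asks for a point of a closed subset of a Banach space that minimizes the total time needed to reach $n$ closed targets. Mordukhovich, Nam, and Salinas obtained an optimality condition for it that is necessary in Asplund spaces, and is necessary and sufficient for convex data in all Banach spaces. We give a short self-contained proof of their theorem. Treating the arrival points as additional unknowns makes the cost convex, so that subdifferential formulas for minimal time functions are no longer needed. The one multiplier rule that remains is proved directly. The argument also removes the well-posedness assumption and yields the condition for every choice of generalized projections.

**Key words.** Heron problem, minimal time function, limiting normal cone, Asplund space.

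## 1 Introduction and Problem Formulation

This paper concerns optimality conditions for an extension of Heron's problem of minimizing, along a line, the sum of the distances to two points. Let $X$ be a real Banach space, let $\Omega,\Omega_1,\ldots,\Omega_n\subset X$ be nonempty and closed, and let $F\subset X$ be closed, bounded, and convex with $0\in\operatorname{int}F$. We keep these *standing assumptions* throughout. The *minimal time function* with dynamics $F$ and target $Q$ is
$$
T^F_Q(x):=\inf\{t\ge0\mid Q\cap(x+tF)\ne\emptyset\},\tag{1.1}
$$
and the *generalized Heron problem* of [15] reads
$$
\text{minimize }\;T(x):=\sum_{i=1}^nT^F_{\Omega_i}(x)\;\text{ subject to }\;x\in\Omega.\tag{1.2}
$$

The main result of [15] is its Theorem 3.2, restated as Corollary 3.2 below. The proof given there rests on two bodies of theory.

The first is the sum rule for limiting subgradients [12, Theorem 3.36]. Its standard proof in Asplund spaces passes through smooth renorming, a variational argument in smooth spaces, and separable reduction of Fréchet subdifferentiability. See [5, 12], and [1] for a streamlined reduction.

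The second is the generalized differentiation of (1.1), developed in [14, Theorems 5.2, 6.3, 7.1, 7.3] and summarized in [13, Section 3]. It treats in-set and out-of-set points, and convex and nonconvex targets, separately. It is also the source of the well-posedness assumption. Later work on the convex case [10, 11] likewise proceeds through subgradients of (1.1).

Our proof uses neither theory. We minimize jointly over $x\in\Omega$ and the arrival points $w_i\in\Omega_i$. The cost is then convex, the constraint is a Cartesian product, and the components of a single multiplier give the whole optimality condition. We construct this multiplier from the definition of an Asplund space and one application of Ekeland's principle to a linear functional.

Several ingredients have precedents. The closest to our reformulation is the proof of [15, Theorem 3.3], which treats distances in Hilbert spaces by freezing the projections; here they move within their targets. Points of the targets also serve as unknowns in the convex Euclidean model of [16]. Lemma 2.1 is a one-sided form of a lemma of Fabian and Preiss [7], whose use in place of deeper differentiability theorems is advocated in [6]. The link between dense subdifferentiability and sum rules goes back to Ioffe [9] and Fabian [4], and the statement of Proposition 2.3 is a known special case of the sum rule. Our contribution is the short route to the theorem and the sharper conclusion it gives.

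Section 2 proves the multiplier rule. Section 3 derives the optimality conditions, specifies them in Hilbert spaces, and illustrates the improvements by examples.

## 2 Tools of Generalized Differentiation

Let $Z$ be a Banach space with closed unit ball $\mathbb B$. We need subgradients only for convex functions:
$$
\partial g(\bar z):=\{z^*\in Z^*\mid\langle z^*,h\rangle\le g(\bar z+h)-g(\bar z)\ \text{ for all }h\in Z\}.
$$
For $z\in S\subset Z$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is
$$
\widehat N_\varepsilon(z;S):=\Big\{z^*\in Z^*\;\Big|\;\limsup_{u\to z,\ u\in S}\frac{\langle z^*,u-z\rangle}{\|u-z\|}\le\varepsilon\Big\},
$$
and $\widehat N:=\widehat N_0$. The *limiting normal cone* $N(\bar z;S)$ consists of the weak$^*$ limits of sequences $z_k^*\in\widehat N_{\varepsilon_k}(z_k;S)$ with $z_k\in S$, $z_k\to\bar z$, and $\varepsilon_k\downarrow0$. This is the cone used in [15]. For convex $S$ it equals $\{z^*\mid\langle z^*,z-\bar z\rangle\le0\text{ for all }z\in S\}$; see [12, Proposition 1.5].

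The space $Z$ is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. The other standard definition, adopted in [15], requires all separable subspaces to have separable duals. The two are equivalent [17, Theorem 2.34]. Finite powers $Z^m$ of an Asplund space are Asplund, since each separable subspace of $Z^m$ lies in $Y^m$ for some separable subspace $Y\subset Z$.

We use *Ekeland's principle* [3] in the following form. Let $f$ be continuous on a closed set $M\subset Z$, let $\delta,\lambda>0$, and let $c\in M$ satisfy $f(c)\le\inf_Mf+\delta$. Then there is $\hat c\in M$ such that
$$
\|\hat c-c\|\le\lambda\quad\text{and}\quad f(\hat c)\le f(z)+(\delta/\lambda)\|z-\hat c\|\ \text{ for all }z\in M.
$$

**Lemma 2.1 (almost affine minorants of Lipschitz functions).** *Let $Z$ be Asplund, let $v\colon Z\to\mathbb R$ be $L$-Lipschitz, let $U\subset Z$ be an open ball, and let $\varepsilon>0$. Then there are $b\in U$ and $z^*\in Z^*$ with $\|z^*\|\le L$ such that, for all sufficiently small $r>0$,*
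$$
v(b+h)\ge v(b)+\langle z^*,h\rangle-\varepsilon r\quad\text{whenever }\|h\|\le r.\tag{2.1}
$$

**Proof.** The function
$$
p(h):=\sup_{y\in U}\ \liminf_{t\downarrow0}\frac{v(y+th)-v(y)}{t}
$$
is positively homogeneous, and $|p(h)|\le L\|h\|$. Integrating the derivative of $v$ along a segment gives
$$
v(y')-v(y)\le p(y'-y)\quad\text{for all }y,y'\in U.\tag{2.2}
$$
Applying (2.2) twice, we get $v(y+th+th')-v(y)\le tp(h)+tp(h')$ for $y\in U$ and small $t>0$. Hence $p$ is subadditive, and so it is convex and $L$-Lipschitz.

Since $Z$ is Asplund, $p$ has a Fréchet derivative $z^*$ at some point $e$, and $\|z^*\|\le L$. Choose $\eta>0$ with
$$
p(e-w)\le p(e)-\langle z^*,w\rangle+\varepsilon\eta/2\quad\text{whenever }\|w\|\le\eta.
$$
By the definition of $p(e)$, there is $b\in U$ such that
$$
v(b+te)\ge v(b)+tp(e)-t\varepsilon\eta/2\quad\text{for all small }t>0.
$$
For small $t$ we also have $b+te\in U$ and $b+t\eta\mathbb B\subset U$. Then (2.2) yields, for $\|w\|\le\eta$,
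$$
v(b+tw)\ge v(b+te)-tp(e-w)\ge v(b)+\langle z^*,tw\rangle-\varepsilon t\eta.
$$
This is (2.1) with $r=t\eta$ and $h=tw$. $\triangle$

The next fact is classical [2, Chapter XIII]. We include the known short argument.

**Lemma 2.2 (weak$^*$ convergent subsequences).** *If $Z$ is Asplund, then every bounded sequence $\{z_k^*\}\subset Z^*$ has a weak$^*$ convergent subsequence.*

**Proof.** The continuous convex function $q(h):=\limsup_k\langle z_k^*,h\rangle$ is differentiable at some point $e$. Along a subsequence with $\langle z_{k_j}^*,e\rangle\to q(e)$ we have
$$
\limsup_j\langle z_{k_j}^*,h\rangle\le\frac{q(e+th)-q(e)}t\quad\text{for all }h\in Z,\ t>0.
$$
Letting $t\downarrow0$ and using both $h$ and $-h$ shows that this subsequence converges weak$^*$ to $\nabla q(e)$. $\triangle$

We can now prove the multiplier rule.

**Proposition 2.3 (minimizing a convex function over a closed set).** *Let $g\colon Z\to\mathbb R$ be convex and $L$-Lipschitz, and let $\bar z$ be a local minimizer of $g$ on a closed set $S$. If $S$ is convex or $Z$ is Asplund, then there is $z^*\in\partial g(\bar z)$ with $-z^*\in N(\bar z;S)$.*

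**Proof.** Intersecting $S$ with a small closed ball around $\bar z$ does not change $N(\bar z;S)$. We may thus assume that $\bar z$ is a global minimizer.

If $S$ is convex, separate the open convex set $\{(z,s)\mid s>g(z)\}$ from $S\times\{g(\bar z)\}$. The separating hyperplane is not vertical, because $g$ is finite everywhere. Hence some $z^*\in Z^*$ satisfies
$$
\langle z^*,z-c\rangle\le g(z)-g(\bar z)\quad\text{for all }z\in Z,\ c\in S.
$$
The choices $c=\bar z$ and $z=\bar z$ give the two required inclusions.

Now let $Z$ be Asplund. Fix $\varepsilon>0$ and define
$$
v(y):=\inf_{z\in S}\big\{g(z+y)+\varepsilon\|z-\bar z\|\big\}.
$$
This function is $L$-Lipschitz with $v(0)=g(\bar z)$. By Lemma 2.1, estimate (2.1) holds for some $b$, $z^*$, and $r$ with $\|b\|<\varepsilon^2$, $\|z^*\|\le L$, and $0<r\le\varepsilon$. Pick $c\in S$ such that
$$
g(c+b)+\varepsilon\|c-\bar z\|\le v(b)+\varepsilon r.\tag{2.3}
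$$
Since $g(c+b)\ge g(\bar z)-L\varepsilon^2$ and $v(b)\le g(\bar z)+L\varepsilon^2$, it follows that
$$
\|c-\bar z\|\le(2L+1)\varepsilon.\tag{2.4}
$$
For $z\in S$ we have $v(b+h)\le g(z+b+h)+\varepsilon\|z-\bar z\|$. Combining this with (2.1) and (2.3) gives
$$
\langle z^*,h\rangle\le g(z+b+h)-g(c+b)+\varepsilon\|z-c\|+2\varepsilon r\quad\text{for all }z\in S,\ \|h\|\le r.\tag{2.5}
$$
Both inclusions come from this inequality.

First put $z=c$ in (2.5). For $\|h\|=r$ we obtain
$$
\langle z^*,h\rangle\le g(c+b+h)-g(c+b)+2\varepsilon\|h\|.\tag{2.6}
$$
Difference quotients of a convex function are nondecreasing along rays, so (2.6) holds whenever $\|h\|\ge r$.

Next put $h=c-z$ in (2.5), where $z\in M:=S\cap(c+r\mathbb B)$. The terms with $g$ cancel, leaving
$$
\langle z^*,c\rangle\le\langle z^*,z\rangle+3\varepsilon r\quad\text{for all }z\in M.
$$
Ekeland's principle with $\delta=3\varepsilon r$ and $\lambda=3r/4$ provides $\hat c\in M$ such that $\|\hat c-c\|\le3r/4$ and $\langle-z^*,z-\hat c\rangle\le4\varepsilon\|z-\hat c\|$ on $M$. As $M$ and $S$ coincide near $\hat c$, we get
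$$
-z^*\in\widehat N_{4\varepsilon}(\hat c;S).\tag{2.7}
$$

Finally, carry out this construction for $\varepsilon=1/k$. Then $b_k\to0$ and $r_k\to0$, while $c_k\to\bar z$ and $\hat c_k\to\bar z$ by (2.4). By Lemma 2.2, a subsequence of $\{z_k^*\}$ has a weak$^*$ limit $\bar z^*$. Passing to the limit in (2.6) for each fixed $h\ne0$ gives $\bar z^*\in\partial g(\bar z)$, and (2.7) gives $-\bar z^*\in N(\bar z;S)$. $\triangle$

## 3 Optimality Conditions for the Generalized Heron Problem

To state the results, consider the *Minkowski gauge* and the *generalized projection*
$$
\rho_F(x):=\inf\{t\ge0\mid x\in tF\},\qquad\Pi^F_Q(x):=Q\cap\big(x+T^F_Q(x)F\big).
$$
Under the standing assumptions, $\rho_F$ is sublinear and Lipschitz, and $tF=\{x\mid\rho_F(x)\le t\}$ for all $t\ge0$. Therefore
$$
T^F_Q(x)=\inf_{w\in Q}\rho_F(w-x),\tag{3.1}
$$
and $\Pi^F_Q(x)$ is the set where this infimum is attained. In particular, $\Pi^F_Q(x)=\{x\}$ for $x\in Q$. Given $\omega\in\Pi^F_{\Omega_i}(x)$, put
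$$
A_i(x,\omega):=N(\omega;\Omega_i)\cap\big[-\partial\rho_F(\omega-x)\big].
$$

**Theorem 3.1 (optimality conditions for arbitrarily chosen projections).** *Let $\bar x\in\Omega$, and let $\bar\omega_i$ be any point of $\Pi^F_{\Omega_i}(\bar x)$ for $i=1,\ldots,n$.*

**(i)** *If $X$ is Asplund and $\bar x$ is a local optimal solution to (1.2), then*
$$
0\in\sum_{i=1}^nA_i(\bar x,\bar\omega_i)+N(\bar x;\Omega).\tag{3.2}
$$

**(ii)** *If $X$ is any Banach space and $\Omega,\Omega_1,\ldots,\Omega_n$ are convex, then (3.2) is equivalent to the global optimality of $\bar x$ in (1.2).*

**Proof.** We prove necessity in (i) and (ii) together. Equip $Z:=X^{n+1}$ with the sum norm and set
$$
g(x,w_1,\ldots,w_n):=\sum_{i=1}^n\rho_F(w_i-x),\qquad S:=\Omega\times\Omega_1\times\cdots\times\Omega_n,\qquad\bar z:=(\bar x,\bar\omega_1,\ldots,\bar\omega_n).
$$
The function $g$ is convex and Lipschitz. By (3.1), every $z=(x,w_1,\ldots,w_n)\in S$ near $\bar z$ satisfies
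$$
g(z)\ge T(x)\ge T(\bar x)=g(\bar z).
$$
Proposition 2.3 thus provides $(a_0,\ldots,a_n)\in N(\bar z;S)\cap[-\partial g(\bar z)]$.

Varying one coordinate at a time shows that the components of an $\varepsilon$-normal to $S$ are $\varepsilon$-normals to its factors. Hence $a_0\in N(\bar x;\Omega)$ and $a_i\in N(\bar\omega_i;\Omega_i)$ for $i\ge1$. The subgradient inequality reads
$$
-\sum_{i=0}^n\langle a_i,h_i\rangle\le\sum_{i=1}^n\big[\rho_F(\bar\omega_i-\bar x+h_i-h_0)-\rho_F(\bar\omega_i-\bar x)\big]\quad\text{for all }h_0,\ldots,h_n\in X.
$$
Taking only one increment $h_i$, $i\ge1$, to be nonzero gives $-a_i\in\partial\rho_F(\bar\omega_i-\bar x)$. Taking all the increments equal gives $a_0+\cdots+a_n=0$. This proves (3.2).

Sufficiency in (ii) is the usual weak duality estimate; cf. [11, Theorem 3.1] for point targets. Suppose that $a_0\in N(\bar x;\Omega)$ and $a_i\in A_i(\bar x,\bar\omega_i)$ add up to zero. For $x\in\Omega$ and $w\in\Omega_i$ we have
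$$
\rho_F(w-x)\ge\rho_F(\bar\omega_i-\bar x)-\langle a_i,w-\bar\omega_i\rangle+\langle a_i,x-\bar x\rangle\ge T^F_{\Omega_i}(\bar x)+\langle a_i,x-\bar x\rangle.
$$
Taking the infimum over $w$ and summing over $i$ yields $T(x)-T(\bar x)\ge-\langle a_0,x-\bar x\rangle\ge0$. $\triangle$

It remains to match this with the formulation in [15]. That paper uses the set $C^*:=\{x^*\in X^*\mid\sup_{f\in F}\langle-x^*,f\rangle\le1\}$ and defines
$$
A_i(\bar x):=\begin{cases}\displaystyle\bigcup_{\omega\in\Pi^F_{\Omega_i}(\bar x)}A_i(\bar x,\omega)&\text{if }\bar x\notin\Omega_i,\\[3ex] N(\bar x;\Omega_i)\cap C^*&\text{if }\bar x\in\Omega_i.\end{cases}\tag{3.3}
$$
It calls $T^F_Q$ *well posed* at $\bar x$ if each sequence $x_k\to\bar x$ admits projections $w_k\in\Pi^F_Q(x_k)$ with a convergent subsequence.

**Corollary 3.2 (the theorem of Mordukhovich, Nam, and Salinas [15, Theorem 3.2]).** *Let $\bar x\in\Omega$, and let $T^F_{\Omega_i}$ be well posed at $\bar x$ whenever $\bar x\notin\Omega_i$.*

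**(i)** *If $X$ is Asplund and $\bar x$ is a local optimal solution to (1.2), then*
$$
0\in\sum_{i=1}^nA_i(\bar x)+N(\bar x;\Omega).\tag{3.4}
$$

**(ii)** *Let $X$ be any Banach space and let $\Omega,\Omega_1,\ldots,\Omega_n$ be convex. Replace each union in (3.3) by any one of its members $A_i(\bar x,\bar\omega_i)$. Then (3.4) is equivalent to the optimality of $\bar x$ in (1.2).*

**Proof.** If $\bar x\notin\Omega_i$, well-posedness applied to the constant sequence gives $\Pi^F_{\Omega_i}(\bar x)\ne\emptyset$. If $\bar x\in\Omega_i$, take $\bar\omega_i=\bar x$. A linear functional is dominated by $\rho_F$ exactly when it is at most $1$ on $F$. Thus $-\partial\rho_F(0)=C^*$, and so $A_i(\bar x,\bar x)=A_i(\bar x)$. Both assertions now follow from Theorem 3.1. $\triangle$

The Hilbert space conditions of [15, Theorem 3.3], which are proved separately there, also follow.

**Corollary 3.3 (distance functions in Hilbert spaces).** *In the setting of Theorem 3.1, let $X$ be a Hilbert space and $F=\mathbb B$. Put $J:=\{i\mid\bar x\notin\Omega_i\}$ and $a_i:=(\bar x-\bar\omega_i)/\|\bar x-\bar\omega_i\|$ for $i\in J$. Then the inclusion*
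$$
-\sum_{i\in J}a_i\in\sum_{i\notin J}\big[N(\bar x;\Omega_i)\cap\mathbb B\big]+N(\bar x;\Omega)\tag{3.5}
$$
*is necessary for the local optimality of $\bar x$, and it is sufficient for global optimality when all the sets are convex. If $J=\{1,\ldots,n\}$, then $N(\bar x;\Omega)$ can be replaced by $\widehat N(\bar x;\Omega)$.*

**Proof.** For $i\in J$ we have $-\partial\rho_F(\bar\omega_i-\bar x)=\{a_i\}$. Moreover, $a_i\in N(\bar\omega_i;\Omega_i)$, since $2\langle\bar x-\bar\omega_i,w-\bar\omega_i\rangle\le\|w-\bar\omega_i\|^2$ for all $w\in\Omega_i$. Hence (3.5) coincides with (3.2). For the last assertion, a local solution $\bar x$ locally minimizes $\sum_i\|x-\bar\omega_i\|$ on $\Omega$. This function has Fréchet derivative $\sum_ia_i$ at $\bar x$, and so $-\sum_ia_i\in\widehat N(\bar x;\Omega)$. $\triangle$

The next two examples show that Theorem 3.1 improves both the conclusion and the hypothesis of Corollary 3.2.

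**Example 3.4 (excluding a nonoptimal point).** Let $X=\Omega=\mathbb R$, $F=[-1,2]$, $\Omega_1=\{-1,2\}$, $\Omega_2=\Omega_3=\{4\}$, and $\bar x=0$. Both points of $\Omega_1$ are projections of $\bar x$, and
$$
A_1(0,-1)=\{1\},\qquad A_1(0,2)=A_2(0,4)=A_3(0,4)=\{-1/2\}.
$$
Thus (3.4) holds, while (3.2) fails for $\bar\omega_1=2$. The origin is indeed not a local solution, since $T(x)=5-3x/2$ on $[0,2]$.

**Example 3.5 (a solution without well-posedness).** Let $X=\Omega=\ell^4$ with unit vectors $e_k$, let $F=\mathbb B$, and let
$$
\Omega_1=\{e_1\}\cup\{(1+1/k)e_k\mid k\ge2\},\qquad\Omega_2=\{0\}.
$$
The triangle inequality gives $T(x)\ge1=T(0)$, and Theorem 3.1 applies at $\bar x=0$ with $\bar\omega_1=e_1$. However, for $k\ge2$ the only projection of $x_k=(2/k)e_k$ onto $\Omega_1$ is $(1+1/k)e_k$. These projections have no convergent subsequence, so $T^F_{\Omega_1}$ is not well posed at the origin.

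We close with an extension that needs no new argument.

**Remark 3.6 (weights and different dynamics).** The proof of Theorem 3.1 uses only representation (3.1) and the convexity and Lipschitz continuity of $\rho_F$. It therefore covers the cost $\sum_i\mu_iT^{F_i}_{\Omega_i}$, where $\mu_i>0$ and each $F_i$ satisfies the standing assumptions. One replaces $\rho_F$ by $\mu_i\rho_{F_i}$ in the $i$th term.
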